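# A Short Proof that Unique Optimal Strategies Are Robust

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oren and Solan showed that an optimal strategy in a finite Markov decision problem survives all small perturbations of the data, including history-dependent ones, exactly when no other strategy is optimal. We give a short, self-contained proof of their theorem. It rests on the observation that a ball around a stationary problem contains the continuation problems of all its members, so that only deviations at the first stage need to be examined.

**Keywords:** Markov decision problems, robustness, continuation problem, one-shot deviation.

## 1 Introduction

The payoffs, transitions, and discounting in a sequential decision problem are usually estimates. They are also commonly taken to be stationary when they are not. A warehouse manager, for instance, may plan as if demand and interest rates followed the same law every week, although both drift with past events. She would like her plan to be *robust*, that is, to be exactly optimal for all data near her estimates.

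Oren and Solan [5] proved that in a stationary problem with finitely many states and actions, robustness of an optimal strategy is equivalent to its uniqueness. The difficulty is that a perturbed problem may be different after each of infinitely many histories. They handle this with a Lipschitz bound on the value function that is uniform over histories, for whose proof they point to a similar result in [4]. They then compare this bound with the gap between the best and second-best actions. Their proof also invokes Bellman's characterization of optimal strategies in nonstationary problems and the existence of stationary optimal strategies [1]. We know of no later proof of the theorem. The standard argument for results of this kind takes the same route: one bounds the change in the optimal values, as in [3], and compares it with the action gap, as in [6].

This note proves the theorem without a uniform bound, and without using the value function. Uniqueness yields finitely many strict inequalities about the first stage, and these persist on a ball around the given problem. Every later stage of a problem in the ball is the first stage of another problem in the same ball, so these inequalities suffice. No result from dynamic programming is assumed.

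## 2 The Model and the Main Result

The model is that of [5]. Fix a finite set $S$ of states and, for each $s\in S$, a finite nonempty set $A_s$ of actions. Write
$$\Xi:=\{(s,a): s\in S,\ a\in A_s\},\qquad H:=\bigcup_{n\ge 0}(\Xi^n\times S),\qquad H^+:=\bigcup_{n\ge1}\Xi^n .$$
An element $h^n=(s^1,a^1,\ldots,s^n)$ of $H$ is a *history* at stage $n$. We identify a state $s$ with the first-stage history that consists of $s$ alone. Every other history has the form $(p,s)$ with $p\in H^+$.

**Definition 1** *A* decision problem *$\mathcal P=(q,r,\lambda)$ consists of transitions $q:H^+\to\Delta(S)$, bounded payoffs $r:H^+\to\mathbb R$, and discounting $\lambda:H\to(0,1)$. A* strategy *$\sigma$ selects at each $h\in H$ an action $\sigma(h)$ available at the last state of $h$.*

Here $\Delta(S)$ is the set of probability distributions on $S$. Play may be started at any history $h^n$. At each stage $m\ge n$ the action is $a^m=\sigma(h^m)$, and the next state is drawn from $q(h^m,a^m)$. The resulting payoff, discounted to stage $n$, is
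$$\gamma_{\mathcal P}(h^n,\sigma):=\mathbf E\left[\sum_{m=n}^\infty r(h^m,a^m)\,\lambda(h^m)\prod_{k=n}^{m-1}\bigl(1-\lambda(h^k)\bigr)\right].\tag{1}$$
(Discounting to stage 1 would multiply this by a positive number that does not depend on $\sigma$.) The weights of the stage payoffs in (1) are positive and sum to at most 1, so $|\gamma_{\mathcal P}|\le\|r\|_\infty$. Splitting off the first term gives, with $a=\sigma(h)$,
$$\gamma_{\mathcal P}(h,\sigma)=\lambda(h)r(h,a)+(1-\lambda(h))\sum_{t\in S}q(h,a)[t]\,\gamma_{\mathcal P}((h,a,t),\sigma).\tag{2}$$

**Definition 2** *A strategy $\sigma^*$ is* optimal at $h$ *if $\gamma_{\mathcal P}(h,\sigma^*)\ge\gamma_{\mathcal P}(h,\tau)$ for every strategy $\tau$. It is* optimal *if this holds for every $h\in H$.*

**Definition 3** *For $\mathcal P=(q,r,\lambda)$ and $\widehat{\mathcal P}=(\widehat q,\widehat r,\widehat\lambda)$, let*
$$d(\mathcal P,\widehat{\mathcal P}):=\max\bigl\{\|q-\widehat q\|_\infty,\ \|r-\widehat r\|_\infty,\ \|\lambda-\widehat\lambda\|_\infty\bigr\},$$
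*where each norm is the supremum over all arguments and coordinates. An optimal strategy of $\mathcal P$ is* robust *if, for some $\delta>0$, it is optimal in all problems $\widehat{\mathcal P}$ with $d(\mathcal P,\widehat{\mathcal P})<\delta$.*

Uniqueness alone does not give robustness, as the following variant of Example 1 in [5] shows.

**Example 1** *Take one state, $\lambda\equiv\frac12$, and two actions $\alpha$ and $\beta$ that pay $1$ and $1-\frac1n$ at stage $n$. Always playing $\alpha$ is the only optimal strategy. If $\eta>0$ is added to the payoffs of $\beta$, then always playing $\beta$ does better from any stage $n>1/\eta$.*

**Definition 4** *A decision problem is* stationary *if $q(h,a)$, $r(h,a)$, and $\lambda(h)$ are unchanged when $h$ is replaced by its last state.*

We can now state the theorem.

**Theorem 1 (Oren and Solan [5, Theorem 2])** *Let $\mathcal P$ be a stationary decision problem with finitely many states and actions, and let $\sigma^*$ be optimal in $\mathcal P$. Then $\sigma^*$ is robust if and only if $\mathcal P$ has no other optimal strategy.*

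The proof uses one piece of notation. Given $p\in H^+$ and a function $f$ on $H$ or on $H^+$, put $f_p(x):=f(p,x)$. This defines the *continuation* $\sigma_p$ of a strategy and the *continuation* $\widehat{\mathcal P}_p=(\widehat q_p,\widehat r_p,\widehat\lambda_p)$ of a problem. Renumbering the stages in (1) gives
$$\gamma_{\widehat{\mathcal P}}((p,h),\sigma)=\gamma_{\widehat{\mathcal P}_p}(h,\sigma_p).\tag{3}$$
If $\mathcal P$ is stationary, then $\mathcal P_p=\mathcal P$, and hence
$$d(\mathcal P,\widehat{\mathcal P}_p)=d(\mathcal P_p,\widehat{\mathcal P}_p)\le d(\mathcal P,\widehat{\mathcal P}).\tag{4}$$

**Proof of Theorem 1.** Assume that $\sigma^*$ is the only optimal strategy, and let $p\in H^+$. Every strategy is the continuation after $p$ of some strategy, so by (3) the strategy $\sigma^*_p$ is optimal in $\mathcal P_p=\mathcal P$. Thus $\sigma^*_p=\sigma^*$.

*Step 1: Near $\mathcal P$, deviating only at the first stage does not pay.* For $(s,a)\in\Xi$, let $\sigma^{s,a}$ play $a$ at the first-stage history $s$ and agree with $\sigma^*$ at all other histories. From every history $h\ne s$ it induces the same play as $\sigma^*$, so it is optimal at $h$. Uniqueness therefore forces
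$$\gamma_{\mathcal P}(s,\sigma^{s,a})<\gamma_{\mathcal P}(s,\sigma^*)\qquad\text{whenever } a\neq\sigma^*(s).$$

Put $c:=\frac12\min_{s\in S}\lambda(s)>0$. Within distance $c$ of $\mathcal P$ we have $\widehat\lambda\ge c$ and $|\widehat r|\le\|r\|_\infty+c$. On this set $\gamma_{\widehat{\mathcal P}}(s,\sigma)$ is continuous in $\widehat{\mathcal P}$ for fixed $s$ and $\sigma$. Indeed, the expectation of the $m$th term in (1) is a polynomial in finitely many entries of $\widehat{\mathcal P}$, and its absolute value is at most $(\|r\|_\infty+c)(1-c)^{m-1}$, so the series converges uniformly.

The finitely many strict inequalities above thus persist on an open ball $B$ around $\mathcal P$ of radius at most $c$. Including the trivial case $a=\sigma^*(s)$, we get
$$\gamma_{\widehat{\mathcal P}}(s,\sigma^{s,a})\le\gamma_{\widehat{\mathcal P}}(s,\sigma^*)\qquad\text{for all }\widehat{\mathcal P}\in B\text{ and }(s,a)\in\Xi.\tag{5}$$

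*Step 2: In $B$, no deviation pays.* Let
$$M:=\sup\bigl\{\gamma_{\widehat{\mathcal P}}(h,\tau)-\gamma_{\widehat{\mathcal P}}(h,\sigma^*)\ :\ \widehat{\mathcal P}\in B,\ h\in H,\ \tau\text{ a strategy}\bigr\}.$$
Then $0\le M<\infty$, since $\tau=\sigma^*$ is allowed and payoffs are bounded on $B$. By (3) and $\sigma_p^*=\sigma^*$, the triples $(\widehat{\mathcal P},(p,s),\tau)$ and $(\widehat{\mathcal P}_p,s,\tau_p)$ give the same difference, and $\widehat{\mathcal P}_p\in B$ by (4). So the supremum may be restricted to first-stage histories.

Fix $\widehat{\mathcal P}\in B$, $s\in S$, and $\tau$, and put $a:=\tau(s)$. By (5) and then (2),
$$\begin{aligned}
\gamma_{\widehat{\mathcal P}}(s,\tau)-\gamma_{\widehat{\mathcal P}}(s,\sigma^*)
&\le\gamma_{\widehat{\mathcal P}}(s,\tau)-\gamma_{\widehat{\mathcal P}}(s,\sigma^{s,a})\\
&=(1-\widehat\lambda(s))\sum_{t\in S}\widehat q(s,a)[t]\Bigl(\gamma_{\widehat{\mathcal P}}((s,a,t),\tau)-\gamma_{\widehat{\mathcal P}}((s,a,t),\sigma^*)\Bigr)\\
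&\le(1-c)M.
\end{aligned}$$
Hence $M\le(1-c)M$, so $M=0$. This says that $\sigma^*$ is optimal throughout $B$, and so it is robust.

For the converse, let $\tau\ne\sigma^*$ be another optimal strategy, and choose $h$ with $\tau(h)\ne\sigma^*(h)$. Given $\eta>0$, form $\widehat{\mathcal P}$ by adding $\eta$ to $r$ at the single point $(h,\tau(h))\in H^+$. Then $d(\mathcal P,\widehat{\mathcal P})=\eta$, and
$$\gamma_{\widehat{\mathcal P}}(h,\tau)=\gamma_{\mathcal P}(h,\tau)+\lambda(h)\eta>\gamma_{\mathcal P}(h,\sigma^*)=\gamma_{\widehat{\mathcal P}}(h,\sigma^*).$$
Since $\eta$ is arbitrary, $\sigma^*$ is not robust. ∎

Several ingredients have earlier sources. The perturbation in the converse is that of [5]. Placing it directly at a history where the two strategies differ removes the need for Bellman's characterization. The inequality $M\le(1-c)M$ is the classical argument for the one-shot deviation principle, which goes back to Blackwell [1]. Here the supremum also runs over the problems in $B$, and this is what replaces the uniform bound on the value. Taking a supremum over a family that contains its own continuations is familiar from Shaked and Sutton's analysis of bargaining [7]. Chassang and Takahashi [2] reduce a different notion of robustness, to incomplete information in repeated games, to a one-shot condition.

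The proof in [5] shows in addition that $\sigma^*$ remains the only optimal strategy in nearby problems. This follows here as well. Since $B$ is open, $\sigma^*$ is robust in every $\widehat{\mathcal P}\in B$, and the proof of the converse did not use stationarity.

The estimates in [5] also give a computable lower bound on the *robustness radius*, the radius of the largest ball on which $\sigma^*$ stays optimal. Theorem 1 does not require such a bound, and Step 1 does not compute one. Step 2, however, never shrinks the ball. Consequently, for a ball $B$ around $\mathcal P$ of radius at most $c$, the unique optimal strategy $\sigma^*$ is optimal throughout $B$ if and only if the first-stage inequalities (5) hold.
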